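\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}
\allowdisplaybreaks

\begin{document}

\title[The critical tail of the prior]{Posterior consistency for discretely
observed diffusions: the critical tail of the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05, 35B27}
\keywords{Drift coefficient; Homogenisation; Non-reversible diffusion;
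Posterior consistency}

\begin{abstract}
We study non-parametric Bayesian inference for an ergodic $d$-dimensional
diffusion with unit dispersion, observed at a fixed sampling interval. The
drift need not be a gradient, and the prior need not be confined to a bounded
or equicontinuous class. Suppose that the true drift lies in the
$L_2$-support of the prior. We show that the posterior is consistent for the
transition operator, in operator norm, as soon as the local
$\alpha$-H\"older norms of the drift, $0\le\alpha\le1$, have prior tails of
order $\exp(-ct^{d/(1+\alpha)})$. Twice this exponent gives consistency in
total variation. For $d\ge2$ the first condition is sharp: no function of
smaller order can replace $t^{d/(1+\alpha)}$. With any smaller exponent,
consistency can fail even in the weak topology used in earlier work.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

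Let $X$ be a stationary solution of the stochastic differential equation
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t
\end{equation}
in $\R^d$, where $W$ is a Brownian motion. The drift coefficient $b$ is
unknown, and the data are $Y_i=X_{i\Delta}$, $i=0,\ldots,n$, with $\Delta>0$
fixed. Write $\pi_b$ for the invariant density and $p_b(x,y)$ for the
transition density over time $\Delta$. For the true drift $b_0$ we shorten
these to $\pi_0$ and $p_0$. A prior $\Pi$ on drift coefficients leads to the
posterior
\begin{equation}\label{bayes}
\Pi_n(B)=\frac{\int_BL_n(b)\Pi(\dd b)}{\int L_n(b)\Pi(\dd b)},\qquad
L_n(b)=\frac{\pi_b(Y_0)}{\pi_0(Y_0)}
\prod_{i=1}^n\frac{p_b(Y_{i-1},Y_i)}{p_0(Y_{i-1},Y_i)}.
\end{equation}
We ask how little can be assumed of $\Pi$ if $\Pi_n$ is to concentrate near
the truth.

For independent observations, \cite{schwartz} showed that positive prior mass
on Kullback--Leibler neighbourhoods suffices for consistency in the weak
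topology. The theorems available for \eqref{sde} ask for considerably more.
The first one, due to \cite{meulen}, concerns uniformly bounded and locally
equicontinuous scalar drifts. \cite{gs}, whose work is our starting point,
replaced boundedness by linear growth with a common constant (their
Theorem~1). They also treated gradient drifts in $\R^d$ with common growth and
Lipschitz constants (their Theorem~2). \cite{koskela} allowed jumps and
non-gradient drifts, but kept a common Lipschitz constant. All three papers
work in a weak topology, in which the transition operator is tested on one
function at a time. \cite{gs} point out that their uniformity conditions rule
out Gaussian priors, and leave consistency in a stronger topology open.

Stronger conclusions, including contraction rates, have since been obtained
for reflected reversible diffusions on bounded domains by \cite{nicklsohl}
and \cite{nickl}. These rest on spectral theory that is not at our disposal
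for a general drift on $\R^d$. There are also consistency theorems for Markov
chains in which the transition density is modelled directly, such as those of
\cite{tang} and \cite{chae}. Their hypotheses are not expressed in terms of a
drift.

In this paper we replace the uniform bounds, the equicontinuity and the
gradient structure by one tail condition on the prior, and we obtain
consistency in norm. The result contains Theorems~1 and~2 of \cite{gs}. Under
the hypotheses of those theorems it yields convergence of the transition laws
in total variation, locally uniformly in the starting point. We then prove
that the tail condition is sharp in every dimension $d\ge2$. In particular,
the analogue of Schwartz's theorem, in the topology of \cite{gs}, is false
for multidimensional diffusions.

Section~\ref{main} contains the consistency theorem and Section~\ref{main2}
its converse. Section~\ref{discussion} comments on the methods and on what
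remains open. The theorems are proved in Section~\ref{proofs}, on the basis
of lemmas collected in Appendices~\ref{appA} and~\ref{appB}.

\section{Posterior consistency: sufficient conditions}\label{main}

Here $d\ge1$ is arbitrary. We work with the following parameter set.

\begin{defin}\label{class}
The class $\X$ consists of all locally bounded Borel maps $b:\R^d\to\R^d$ for
which the weak solution of \eqref{sde} does not explode, whatever its
starting point, and has an invariant probability measure $\mu_b$.
\end{defin}

\begin{rem}
For $b\in\X$, Girsanov's theorem and localisation show that the solution is
unique in law and that, on bounded time intervals, its law is equivalent to
Wiener measure. Hence $p_b$ and $\pi_b$ exist and may be taken positive and
finite, $\mu_b$ is the only invariant law of the sampled chain, and that chain
is ergodic under the stationary law $P_b$. As in \cite{gs}, we take for
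granted that $b(x)$, $\pi_b(x)$ and $p_b(x,y)$ are jointly measurable in all
their arguments. We write $P_0$, $\ex_0$, $\mu_0$ when $b=b_0$, and
$P^b_\Delta f(x)=\int p_b(x,y)f(y)\dd y$. \qed
\end{rem}

The weak topology of \cite{gs} depends on a finite measure $\nu$ charging all
non-empty open sets. Its neighbourhoods of $b_0$ are generated by the sets
\begin{equation}\label{weak}
\{b:\|P_\Delta^bf-P_\Delta^{b_0}f\|_{1,\nu}<\varepsilon\},
\end{equation}
where $f$ is bounded and continuous and $\|\cdot\|_{p,\nu}$ is the
$L_p(\nu)$-norm. We use the following distances from the truth instead.

\begin{defin}
The operator distance and the total variation distance are
\begin{align*}
D_1(b)&=\sup_{\|f\|_\infty\le1}\|P_\Delta^bf-P_\Delta^{b_0}f\|_{1,\mu_0},\\
D_2(b)&=\iint|p_b(x,y)-p_0(x,y)|\,\dd y\,\mu_0(\dd x).
\end{align*}
The supremum is over Borel functions. The posterior is called consistent for a
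distance $D$ if $\Pi_n(D>\varepsilon)\to0$, $P_0$-a.s., for every
$\varepsilon>0$.
\end{defin}

\begin{rem}\label{remtop}
Clearly $D_1\le D_2$. If $\nu$ has a Lebesgue density and $\|f\|_\infty\le1$,
then the norm in \eqref{weak} is at most
$TD_1(b)+2\nu(\dd\nu/\dd\mu_0>T)$ for every $T>0$. So consistency for $D_1$
implies weak consistency for all such $\nu$. \qed
\end{rem}

\begin{rem}
On the scalar and gradient classes of \cite{gs}, $D_1(b)=0$ forces $b=b_0$,
since there the invariant law determines the drift. On all of $\X$ only the
transition kernel can be learned. Indeed, the planar drifts
$-x+a(-x_2,x_1)$ with values of $a$ differing by $2\pi/\Delta$ give the same
law to the observations. \qed
\end{rem}

For $\alpha\in[0,1]$ and $R\in(0,\infty]$ put
\[
\|b\|_{\alpha,R}=\sup_{|x|\le R}|b(x)|
+\sup_{|x|,|y|\le R,\ x\ne y}\frac{|b(x)-b(y)|}{|x-y|^\alpha}.
\]
For $\alpha=0$ this is equivalent to the supremum norm on the ball, and no
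continuity is involved.

\begin{defin}
The prior satisfies condition $T(\alpha,\gamma)$ if for every $R<\infty$
there is $c_R>0$ such that
\[
\int\exp\big(c_R\|b\|_{\alpha,R}^{\gamma}\big)\,\Pi(\dd b)<\infty.
\]
\end{defin}

The constants $c_R$ may tend to zero arbitrarily fast, so the growth of $b$
at infinity is not restricted.

\begin{assump}\label{standing}
The data come from the stationary solution of \eqref{sde} with drift
$b_0\in\X$. The prior $\Pi$ is a probability measure on $\X$, and
\begin{equation}\label{support}
\Pi(b:\|b-b_0\|_{2,\mu_0}<\varepsilon)>0\quad\text{for all }\varepsilon>0.
\end{equation}
\end{assump}

Condition \eqref{support} is the one used by \cite{gs}. We can now state the
first main result.

\begin{thm}\label{thm1}
Let Assumption~\ref{standing} hold and let $\alpha\in[0,1]$.
\begin{enumerate}[(a)]
\item Under $T(\alpha,d/(1+\alpha))$ the posterior is consistent for $D_1$.
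\item Under $T(\alpha,2d/(1+\alpha))$ the posterior is consistent for $D_2$.
\item If for every $R<\infty$ the norm $\|b\|_{0,R}$ is $\Pi$-a.s.\ bounded
by a constant, then for every $R<\infty$ the posterior is consistent for
\[
\sup_{|x|\le R}\int|p_b(x,y)-p_0(x,y)|\,\dd y.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (c) implies weak consistency for every finite $\nu$. Its hypothesis
follows from a common linear growth bound. Thus Theorems~1 and~2 of \cite{gs}
are special cases, and the equicontinuity, smoothness and gradient conditions
in them can be dropped. By part (a), their growth and Lipschitz constants
$K_1,K_2$ may also be given a hyperprior, provided that
$\exp(c(K_1+K_2)^{d/2})$ is integrable for some $c>0$. \qed
\end{rem}

\begin{exam}\label{gauss}
By Fernique's theorem, a Gaussian prior with a.s.\ finite norms
$\|b\|_{\alpha,R}$ satisfies $T(\alpha,2)$. So part (a) applies to every
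Gaussian prior on $\X$ satisfying \eqref{support} if $d\le2$, and to every
such prior with locally Lipschitz realisations if $d\le4$.

For instance, let $b(x)=-x+G(x)$, where the components of $G$ are independent
centred stationary Gaussian fields with locally Lipschitz paths and positive
spectral densities. Fernique's theorem and the Borel--Cantelli lemma give
$G(x)=o(|x|)$. Hence $|x|^2$ is a Lyapunov function and $b\in\X$. For
non-zero $g\in L_2(\mu_0)$ the Fourier transform of $g\pi_0$ is continuous
and not identically zero, so $\int G\cdot g\,\dd\mu_0$ has positive variance.
The law of $G$ therefore has full support in $L_2(\mu_0)$, and
\eqref{support} holds at every $b_0\in\X$ with
$\int|b_0(x)+x|^2\mu_0(\dd x)<\infty$. \qed
\end{exam}

\section{Posterior consistency: sharpness in the multidimensional case}
\label{main2}

In this section $d\ge2$, and the truth is the smooth bounded gradient drift
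\begin{equation}\label{truth}
b_0(x)=-\frac{x}{\sqrt{1+|x|^2}},\qquad
\pi_0(x)\propto\exp\big(-2\sqrt{1+|x|^2}\big).
\end{equation}
It satisfies the conditions of \cite{gs}. The second main result is a
converse to Theorem~\ref{thm1}(a).

\begin{thm}\label{thm2}
Let $d\ge2$ and $\alpha\in[0,1]$, and let $b_0$ be given by \eqref{truth}.
Consider either of the following cases.
\begin{enumerate}[(I)]
\item The function $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing,
$\psi(t)=o(t^{d/(1+\alpha)})$ as $t\to\infty$, and $D=D_1$.
\item $\psi(t)=t^\gamma$ with $0<\gamma<d/(1+\alpha)$, and
$D(b)=\|P^b_\Delta f-P^{b_0}_\Delta f\|_{1,\nu}$. Here $f(x)=\tanh x_1$, and
$\nu$ is any absolutely continuous finite measure charging all non-empty
open sets.
\end{enumerate}
Then there are $\varepsilon>0$ and a prior $\Pi$ on the smooth, bounded,
globally Lipschitz members of $\X$ such that \eqref{support} holds,
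\[
\int\exp\big(\psi(\|b\|_{\alpha,\infty})\big)\,\Pi(\dd b)<\infty,
\]
and nevertheless
\[
\limsup_{n\to\infty}\Pi_n(D>\varepsilon)=1,\quad P_0\text{-a.s.}
\]
\end{thm}

\begin{rem}
Together the theorems say the following for $d\ge2$.
Assumption~\ref{standing} and $T(\alpha,\gamma)$ guarantee consistency if and
only if $\gamma\ge d/(1+\alpha)$. This holds for the operator distance, and
equally for the weak topology of \cite{gs} with absolutely continuous $\nu$.
\qed
\end{rem}

\section{Discussion}\label{discussion}

The critical exponent comes from counting cells. If $\|b\|_{\alpha,R}\le t$,
the transition kernel is almost constant on cubes of side a small multiple of
$t^{-1/(1+\alpha)}$. A bounded region holds about $t^{d/(1+\alpha)}$ of them,
and $n$ observations can check a small multiple of $n$ cubes. In the proof of
Theorem~\ref{thm1} we turn this into exponentially powerful tests, whose
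absence \cite{meulen} identify as the obstacle to removing uniform bounds.
The scheme of tests and sieves is classical, see \cite{schwartz} and
\cite{bsw}. A fixed partition of the state space is already used by
\cite{tang} and \cite{meulen}. Ours is refined with $n$ and is handled by a
union bound over signs, as is customary for histograms.

For Theorem~\ref{thm2} we borrow the mechanism of the counterexample for
densities in \cite{bsw}: each of many oscillating alternatives is far from
the truth, while their mixture imitates it. The difficulty is to produce such
alternatives from \eqref{sde}, where the dispersion is fixed. It is well
known that an oscillating gradient drift lowers the effective diffusivity and
that an incompressible one raises it, see \cite{ps}. We balance the two
effects exactly, by a neutral inclusion in the spirit of \cite{hs}; for
neutral inclusions that rotate the field, see \cite{cp}. The limit is
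identified with the oscillating test functions of \cite{tartar}.

Our counterexamples are non-reversible, and we claim no optimality for $d=1$
or for priors on gradient drifts. They are not Gaussian, so they do not
settle whether Example~\ref{gauss} extends to higher dimensions. We do not
know the best exponent in Theorem~\ref{thm1}(b), and we have not studied
contraction rates.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thm1}]
We prove (a) and (b) together, with $j=1$ and $j=2$ respectively. Let
$\mathcal C_2$ be the set of Borel functions $F(x,y)$ with $|F|\le1$. Let
$\mathcal C_1$ consist of the products $g(x)f(y)$ with $|g|,|f|\le1$. Then
\[
D_j(b)=\sup_{F\in\mathcal C_j}\Gamma_b(F),\qquad
\Gamma_b(F)=\iint F(x,y)(p_b-p_0)(x,y)\,\dd y\,\mu_0(\dd x).
\]
Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/40$. Choose
$S=[-R,R)^d$ with $\mu_0(S^c)\le\eta$, and take $R'$ and $\kappa$ from
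Lemma~\ref{cells}.

\emph{Step 1: partition and sieve.}
Divide $S$ into $N_n=m_n^d$ congruent cubes, where
$m_n=\lfloor(\eta^2n/32)^{1/(jd)}\rfloor$. Call these cubes and $S^c$ the
cells. Let $\mathcal C_{2,n}$ consist of the members of $\mathcal C_2$ that
are constant on products of cells. Let $\mathcal C_{1,n}$ consist of the
products in $\mathcal C_1$ whose factors are constant on cells. Each
$\mathcal C_{j,n}$ lies in the convex hull of its $\pm1$-valued members.
There are at most $4^{N_n+1}$ of those if $j=1$, and $2^{(N_n+1)^2}$ if
$j=2$. In both cases the number is at most $\exp(\eta^2n/16)$ for large $n$.
By Lemma~\ref{ulln}, $P_0$-a.s.\ the event
\[
E_n=\Big\{\sup_{F\in\mathcal C_{j,n}}
\Big|\frac1n\sum_{i=1}^nF(Y_{i-1},Y_i)-\ex_0F(Y_0,Y_1)\Big|\le3\eta\Big\}
\]
occurs for all large $n$.

Put $M_n=(\kappa m_n/(2R))^{1+\alpha}$ and
$\X_n=\{b:\|b\|_{\alpha,R'}\le M_n\}$. Since $M_n^{jd/(1+\alpha)}$ is of
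order $n$, the tail condition and Markov's inequality give
\begin{equation}\label{sieve}
\Pi(\X_n^c)\le Ce^{-cn}
\end{equation}
for some $C,c>0$. For large $n$, Lemma~\ref{cells} applies to our partition
and to every $b\in\X_n$. Used with $\alpha=0$, it applies to $b_0$ as well.

\emph{Step 2: reduction to step functions.}
Let $b\in\X_n$ and $F\in\mathcal C_j$. On each product of two cubes replace
$F$ by its average with respect to $\mu_0(\dd x)\dd y$, and off $S^2$ replace
it by zero. The resulting function $\bar F$ belongs to $\mathcal C_{j,n}$.
By the two parts of Lemma~\ref{cells} there is a function $\hat p_b$, constant
on products of cubes, with $\int_S|p_b-\hat p_b|(x,y)\dd y\le2\eta$ for all
$x\in S$. The integral of $(F-\bar F)\hat p_b$ over $S^2$ is zero. The same
holds for $b_0$, and so
\[
|\Gamma_b(F1_{S^2})-\Gamma_b(\bar F)|\le8\eta.
\]
The complement of $S^2$ has mass at most $2\eta$ under
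$p_0(x,y)\dd y\,\mu_0(\dd x)$. Under $p_b(x,y)\dd y\,\mu_0(\dd x)$ its mass
is therefore at most $2\eta+\Gamma_b(-1_{S^2})$. It follows that
\[
\Gamma_b(F)\le\Gamma_b(\bar F)+\Gamma_b(-1_{S^2})+12\eta.
\]
Hence, if $b\in\X_n$ and $D_j(b)>40\eta$, some $F\in\mathcal C_{j,n}$
vanishing off $S^2$ satisfies $\Gamma_b(F)>14\eta$.

\emph{Step 3: the test.}
For such $b$ and $F$ let $u(x)=\int F(x,y)p_b(x,y)\dd y$. This function
vanishes off $S$. By Lemma~\ref{cells}(a) it is uniformly within $\eta$ of a
function $\hat u$ that is constant on cells and bounded by one. The map
$(x,y)\mapsto\hat u(x)$ belongs to $\mathcal C_{j,n}$. So on $E_n$
\[
\frac1n\sum_{i=1}^n\big(u(Y_{i-1})-F(Y_{i-1},Y_i)\big)
\ge\int u\,\dd\mu_0-\ex_0F(Y_0,Y_1)-8\eta=\Gamma_b(F)-8\eta>6\eta.
\]
Under $P_b$ the summands are martingale differences bounded by $2$. The
Azuma--Hoeffding inequality gives $P_b(E_n)\le e^{-\eta^2n}$. By Fubini's
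theorem and \eqref{sieve},
\[
\ex_0\Big[1_{E_n}\int_{\{D_j>\varepsilon\}}L_n\,\dd\Pi\Big]
\le e^{-\eta^2n}+Ce^{-cn}.
\]
Markov's inequality, the Borel--Cantelli lemma and Step~1 now show that
$\int_{\{D_j>\varepsilon\}}L_n\dd\Pi$ tends to zero exponentially fast,
$P_0$-a.s. With Lemma~\ref{denominator} this proves (a) and (b).

\emph{Step 4: part (c).}
Condition $T(0,2d)$ holds, so the posterior is consistent for $D_2$. Take any
cube $S=[-R,R)^d$ and any $\eta\in(0,1)$. Lemma~\ref{cells}(a) provides one
finite partition of $S$ into cubes $I$ such that, for $\Pi$-almost all $b$,
the function $x\mapsto\|p_b(x,\cdot)-p_0(x,\cdot)\|_1$ varies by at most
$2\eta$ on each $I$. Its supremum over $S$ is thus at most
$2\eta+D_2(b)/\min_I\mu_0(I)$. This gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
In Appendix~\ref{appB} we construct, for all large integers $M$, a
probability measure $Q_M$ on smooth bounded Lipschitz drifts in $\X$, a
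number $T_M$ and an integer $n_M\to\infty$. By \eqref{normbound},
\eqref{scales} and Lemmas~\ref{far} and~\ref{mixture}, they have the
following properties for some $\varepsilon>0$:
\begin{enumerate}[(i)]
\item $\|b\|_{\alpha,\infty}\le T_M$ and $D(b)>\varepsilon$ for
$Q_M$-almost all $b$;
\item $\psi(T_M)=o(n_M)$;
\item $P_0\big(\int L_{n_M}\dd Q_M\ge e^{-an_M}\big)\to1$ for every $a>0$.
\end{enumerate}

Let $b_i=(1+1/i)b_0$ for $i\ge1$. These drifts belong to $\X$, have bounded
norms $\|b_i\|_{\alpha,\infty}$ and converge uniformly to $b_0$. Since
$\mu_{b_i}\ne\mu_0$, the number $c_i=\mathrm{KL}(b_i)$ of
Lemma~\ref{denominator} is positive, and $n^{-1}\log L_n(b_i)\to-c_i$ a.s.
Put $a_j=\min(1,c_1,\ldots,c_j)/4$.

By (ii) and (iii) we can choose $M_j$ growing so fast that the integers
$n(j)=n_{M_j}$ increase, that
\[
w_j:=\exp(-j-\psi(T_{M_j}))\ge e^{-a_jn(j)},
\]
and that with probability at least $1-2^{-j}$
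\[
\max_{1\le i\le j}L_{n(j)}(b_i)\le e^{-3a_jn(j)},\qquad
\int L_{n(j)}\dd Q_{M_j}\ge e^{-a_jn(j)}.
\]
In particular $a_jn(j)\ge j$. Set $n(0)=0$ and $v_i=2^{-i}e^{-n(i-1)}$. Let
$\Pi$ be the probability measure proportional to
\[
\sum_{i\ge1}v_i\delta_{b_i}+\sum_{j\ge1}w_jQ_{M_j}.
\]
It satisfies \eqref{support}. The moment condition follows from (i) and the
definition of $w_j$.

Since $\ex_0L_n(b_i)=1$, Markov's inequality gives
$\sum_{i>j}v_iL_{n(j)}(b_i)\le e^{-n(j)}$ with probability at least
$1-2^{-j}$. By the Borel--Cantelli lemma, a.s.\ for all large $j$,
\[
\Pi_{n(j)}(D\le\varepsilon)
\le\frac{e^{-3a_jn(j)}+e^{-n(j)}}{e^{-2a_jn(j)}}\le2e^{-j}.
\]
This proves the theorem.
\end{proof}

\appendix

\section{}\label{appA}

This appendix contains the three lemmas used for Theorem~\ref{thm1}. The
first one uses no bound on the drift outside a fixed ball.

\begin{appxlem}\label{cells}
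For every $\eta\in(0,1)$ there is $\kappa=\kappa(d,\Delta,\eta)>0$ with the
following property. Let $S=[-R,R)^d$, $R'=\sqrt dR+3$, $\alpha\in[0,1]$ and
$M\ge1$. Let $b\in\X$ satisfy $\|b\|_{\alpha,R'}\le M$. Partition $S$ into
congruent cubes of side at most $\kappa M^{-1/(1+\alpha)}$. Then
\begin{enumerate}[(a)]
\item $\|p_b(x,\cdot)-p_b(x',\cdot)\|_1\le\eta$ whenever $x$ and $x'$ lie in
the same cube;
\item $\int_S|p_b(x,y)-\bar p_b(x,y)|\dd y\le\eta$ for all $x$, where
$\bar p_b(x,\cdot)$ is obtained by averaging $p_b(x,\cdot)$ over each cube.
\end{enumerate}
\end{appxlem}

\begin{proof}
Constants $C$ in this proof depend only on $d$. Let
$0<\tau<\min(1/2,\Delta)$, define $h$ by $Mh^{1+\alpha}=\tau$, and put
$t=h^2$. Then $t\le Mt\le\tau$. Let $b^*$ be the composition of $b$ with the
metric projection onto the closed ball of radius $R'$, so that
$\|b^*\|_{\alpha,\infty}\le M$. Mollifying $b^*$ at scale $h$ gives a field
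$\tilde b$ with $|\tilde b-b^*|\le Mh^\alpha$ and Lipschitz constant at most
$CMh^{\alpha-1}=C\tau/t$. Its flow $\phi_s$ therefore satisfies
$|\phi_t(x)-\phi_t(x')|\le C|x-x'|$.

By Girsanov's theorem, the Kullback--Leibler divergence of the law of
$(\phi_s(x)+W_s)_{s\le t}$ from the law of the diffusion with drift $b^*$
started at $x$ is
\[
\frac12\ex\int_0^t|b^*(\phi_s(x)+W_s)-\tilde b(\phi_s(x))|^2\dd s
\le CtM^2h^{2\alpha}=C\tau^2.
\]
Let $|x|\le R'-1$. The diffusions with drifts $b$ and $b^*$ have the same law
until they have moved a distance one from $x$. As $Mt\le1/2$, this happens
before time $t$ with probability at most
$P(\sup_{s\le t}|W_s|\ge1/2)\le4d\tau$. Denote by $p_b(t,x,\cdot)$ the
transition density at time $t$ and by $g_t$ the $N(0,tI)$ density. Pinsker's
inequality yields
\begin{equation}\label{gaussapprox}
\|p_b(t,x,\cdot)-g_t(\cdot-\phi_t(x))\|_1\le C\tau,\qquad|x|\le R'-1.
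\end{equation}
The same exit estimate and the strong Markov property, applied on hitting the
sphere of radius $R'-1$, give
\begin{equation}\label{outside}
\int_Sp_b(t,x,y)\dd y\le4d\tau,\qquad|x|>R'-1.
\end{equation}

Take $\kappa=\tau^2$. The cubes then have side at most $\tau h$, while
$\|\nabla g_t\|_1\le C/h$. So \eqref{gaussapprox} implies (a) for
$p_b(t,\cdot,\cdot)$, with $C\tau$ in place of $\eta$. The $L_1$-Poincar\'e
inequality on cubes, \eqref{gaussapprox} and \eqref{outside} imply (b) for
$p_b(t,\cdot,\cdot)$ and every starting point, again with $C\tau$. Now (a)
passes to time $\Delta$ through $P^b_\Delta=P^b_tP^b_{\Delta-t}$, because
Markov kernels contract total variation. Part (b) passes to time $\Delta$
through $P^b_\Delta=P^b_{\Delta-t}P^b_t$, by convexity. It remains to choose
$\tau$ with $C\tau\le\eta$.
\end{proof}

The next lemma requires no mixing rate.

\begin{appxlem}\label{ulln}
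Let $\mathcal F_n\subset\mathcal C_2$ be non-random sets with at most
$\exp(\eta^2n/16)$ elements. Then $P_0$-a.s.
\[
\limsup_{n\to\infty}\max_{F\in\mathcal F_n}
\Big|\frac1n\sum_{i=1}^nF(Y_{i-1},Y_i)-\ex_0F(Y_0,Y_1)\Big|\le2\eta.
\]
\end{appxlem}

\begin{proof}
Let $G(x)=\int F(x,y)p_0(x,y)\dd y$. Both $F(Y_{i-1},Y_i)-G(Y_{i-1})$ and
$G(Y_i)-P_\Delta^{b_0}G(Y_{i-1})$ are martingale differences bounded by $2$.
Each of their averages exceeds $\eta$ in modulus with probability at most
$2e^{-\eta^2n/8}$. By a union bound and the Borel--Cantelli lemma, a.s.\ for
large $n$ this happens for no $F\in\mathcal F_n$. The sums of $G(Y_{i-1})$
and of $G(Y_i)$ differ by at most $2$. Finally, for all $F$,
\[
\Big|\frac1n\sum_{i=1}^nP_\Delta^{b_0}G(Y_{i-1})-\int G\,\dd\mu_0\Big|
\le\Big\|\frac1n\sum_{i=1}^np_0(Y_{i-1},\cdot)-\pi_0\Big\|_1.
\]
By the ergodic theorem and Fubini's theorem, the average of densities on the
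right a.s.\ converges to $\pi_0$ almost everywhere. Scheff\'e's lemma
completes the proof.
\end{proof}

The last lemma extends Lemmas 5.1 and 5.2 of \cite{meulen} to $\X$, by the
same argument.

\begin{appxlem}\label{denominator}
For $b\in\X$ we have
\[
\mathrm{KL}(b):=\ex_0\log\frac{p_0(Y_0,Y_1)}{p_b(Y_0,Y_1)}
\le\frac\Delta2\|b-b_0\|_{2,\mu_0}^2.
\]
If $\mathrm{KL}(b)$ is finite, then $n^{-1}\log L_n(b)\to-\mathrm{KL}(b)$,
$P_0$-a.s. Under \eqref{support}, $e^{cn}\int L_n\dd\Pi\to\infty$,
$P_0$-a.s., for every $c>0$.
\end{appxlem}

\begin{proof}
Start both diffusions from $\mu_0$ and stop them on leaving the ball of
radius $R$. By Girsanov's theorem and stationarity, the divergence between
the stopped laws on $[0,\Delta]$ is at most
$\frac\Delta2\|b-b_0\|^2_{2,\mu_0}$. The same bound then holds for the laws
of the pair of endpoints. Let $R\to\infty$. Non-explosion and lower
semicontinuity of the divergence give the first claim. The second is the
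ergodic theorem. For the third, apply Fubini's theorem and Fatou's lemma on
the set $\{\mathrm{KL}<c\}$, which has positive prior mass.
\end{proof}

\section{}\label{appB}

We construct the measures $Q_M$ used for Theorem~\ref{thm2}. Throughout,
$d\ge2$, $b_0$ is given by \eqref{truth}, and Cases I and II are those of the
theorem. Constants $c,C>0$ do not depend on $M$ or on the variable $\omega$
introduced below. Transition densities are taken in their continuous
versions. As $b_0$ is smooth and bounded, $p_0$ is continuous, positive and
bounded.

\subsection*{A neutral inclusion}

Fix a function $\rho\ge0$ on $[0,\infty)$ such that
\begin{equation}\label{mass}
\rho(r)=1\ \text{ for }r\ge2,\qquad\int_0^2(\rho(r)-1)\,r\,\dd r=0.
\end{equation}
In Case I, $\rho$ is smooth, positive, constant near $0$ and not identically
one. In Case II, $\rho=0$ on $[0,1]$, $\rho(r)=(r-1)^q$ on $[1,3/2]$, and
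$\rho$ is smooth and positive on $(1,\infty)$. The integer $q\ge3$ is chosen
below. Let $J$ be the matrix with $Je_1=e_2$, $Je_2=-e_1$ and $Je_j=0$ for
$j\ge3$. In the next lemma, functions of $r$ are read as radial functions on
the plane.

\begin{appxlem}\label{neutral}
There are $\sigma\in C_c^\infty(2,4)$ and smooth functions $U_1,U_2$ on
$\{z\in\R^2:\rho>0\}$, with bounded gradients, such that
\[
\dv\big((\rho I+\sigma J)\nabla U_j\big)=0,\qquad
U_j(z)=z_j\ \text{ for }|z|\ge4.
\]
\end{appxlem}

\begin{proof}
In polar coordinates we seek $U_1+iU_2=a(r)e^{i(\varphi+\vartheta(r))}$, with
$\vartheta'\in C_c^\infty(2,4)$. For $u=ae^{i\vartheta}$ the equation reads
$(r\rho u')'-\rho u/r=i\sigma'u$. Since $\rho=1$ on $[2,4]$, it is equivalent
to
\begin{equation}\label{ode}
(r\rho a')'=\rho a\Big(\frac1r+r\vartheta'^2\Big),\qquad
\sigma'=(r\vartheta')'+2\vartheta'\Lambda,\qquad
\text{where }\Lambda=\frac{ra'}{a}.
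\end{equation}

On $r\le2$ we have $\vartheta'=0$. In Case I take the solution of the first
equation that equals $r$ near $0$. In Case II take the solution of the
Volterra equation
\[
a(r)=1+\int_1^r\frac1{s\rho(s)}\int_1^s\frac{\rho(v)a(v)}v\,\dd v\,\dd s,
\]
whose kernel is bounded. In both cases $a$ is increasing, $a'$ and $a/r$ are
bounded, and $r\rho a'$ vanishes at the inner endpoint. Hence $a$ is the
unique minimiser of $\int_0^2\rho(a'^2+a^2/r^2)r\,\dd r$ for its value at
$r=2$, and the minimum is $\Lambda(2)a(2)^2$. The competitor $a(2)r/2$ gives
the value $a(2)^2$, by \eqref{mass}. It is not a solution, because
$\rho'\not\equiv0$. Thus $0<\Lambda(2)<1$.

On $[2,4]$ the first equation of \eqref{ode} becomes
$r\Lambda'=1-\Lambda^2+r^2\vartheta'^2$. Choose linearly independent
$g,\tilde g\in C_c^\infty(2,4)$ and try
$\vartheta'=\lambda(g\cos t+\tilde g\sin t)$ with $\lambda\ge0$. The solution
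$\Lambda$ exists and is positive on $[2,4]$. The value $\Lambda(4)$ is
continuous in $(\lambda,t)$ and strictly increasing in $\lambda$, and it is
below one for $\lambda=0$. It exceeds one for large $\lambda$, because
$\Lambda'\ge r\vartheta'^2$ while $\Lambda\le1$, and $\Lambda$ cannot return
to one from above. So $\Lambda(4)=1$ for a unique $\lambda(t)$, which is
continuous and $\pi$-periodic in $t$. With this choice,
$\int_2^4\vartheta'\Lambda\,\dd r$ is continuous in $t$ and changes sign
under $t\mapsto t+\pi$. Fix a $t$ at which it vanishes.

Then $\sigma(r)=r\vartheta'(r)+2\int_2^r\vartheta'\Lambda$ has compact
support in $(2,4)$. Also $\Lambda=1$ near $4$, so that $a$ is a multiple of
$r$ there. Normalise by $a(4)=4$ and $\vartheta(4)=0$, and put $u(r)=r$ for
$r\ge4$.
\end{proof}

Fix a period $\ell\ge10$. For $z\in\R^d$ let $r(z)$ be the distance from
$(z_1,z_2)$ to $\ell\mathbb Z^2$. From now on $\rho$ and $\sigma$ stand for
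the periodic functions $\rho(r(z))$ and $\sigma(r(z))$, and
$\langle\cdot\rangle$ is the mean over a period. Put $A=\rho I-\sigma J$.
For $j=1,2$ let $\chi_j$ be the periodic extension of $U_j-z_j$, and for
$j\ge3$ let $\chi_j=0$. Define $\Phi_j=A^{T}(e_j+\nabla\chi_j)$ where
$\rho>0$, and $\Phi_j=0$ elsewhere. Then
\begin{equation}\label{flux}
\langle\rho\rangle=1,\qquad|A|+|\Phi_j|\le C\rho,\qquad
\dv\Phi_j=0\ \text{ on }\R^d,\qquad\langle\Phi_j\rangle=e_j.
\end{equation}
The divergence has no boundary part, since $\Phi_j$ vanishes continuously on
the boundary of $\{\rho>0\}$. For $j\ge3$ the last identity holds because
$\Phi_j=\rho e_j$. For $j\le2$ it holds because, within one period,
$\Phi_j-e_j$ is a compactly supported divergence-free planar field, and so
has integral zero.

\subsection*{The random drifts}

Let $M$ be large, and let $h=h_M$ satisfy $Mh\to\infty$. Fix
$\zeta\in C_c^\infty((-1,2)^d)$ equal to one on $[0,1]^d$. Let
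$\omega=(\omega_l)_{l\in\mathbb Z^d}$ be independent and uniform on
$[0,\ell]^2\times\{0\}^{d-2}$. Define
\[
\Psi(x)=Mx+\sum_l\omega_l\,\zeta(x/h-l).
\]
Uniformly in $x$ and $\omega$ we have $|\Psi(x)-Mx|\le C$,
$|D^2\Psi|\le CM^2$ and $G:=D\Psi/M\to I$. In particular $\Psi$ is a
diffeomorphism for large $M$. For each $x$, the pair
$(\Psi_1(x),\Psi_2(x))$ is uniform modulo $\ell$. The restrictions of $\Psi$
to sets at mutual distance at least $3h$ in the maximum norm are independent.
Moreover, for bounded periodic $H$ and integrable $g$,
\begin{equation}\label{average}
\int H(\Psi(x))g(x)\dd x\to\langle H\rangle\int g(x)\dd x
\quad\text{uniformly in }\omega.
\end{equation}
For continuous $g$ with compact support this follows from the substitution
$y=\Psi(x)/M$. The general case follows by approximation.

Write $\rho_\omega=\rho\circ\Psi$, and likewise for other functions of $z$.
On $\Omega=\{\rho_\omega>0\}$ consider the measure
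$\m(\dd x)=\rho_\omega\pi_0\dd x$ and the operator
\[
\cL u=\frac{\dv(\pi_0A_\omega\nabla u)}{2\pi_0\rho_\omega}
=\frac12\dv\nabla u+\Big(b_0+\frac12\nabla\log\rho_\omega
+\frac{J\nabla(\pi_0\sigma_\omega)}{2\pi_0}\Big)\cdot\nabla u.
\]
Its formal adjoint $\cL^*$ with respect to $\m$ is obtained by changing the
sign of $\sigma$.

In Case II this drift is singular, and we regularise it. Put
$\delta=M^{-3/(q-2)}$. Fix a smooth positive function $\xi$ with
$\xi(s)=|s|$ for $|s|\ge1$. Let $\tilde\rho$ be a smooth positive function of
$r$ that equals $\rho$ for $r\ge1+\delta$, equals
$(\delta\,\xi((r-1)/\delta))^q$ for $|r-1|\le1/2$, does not depend on
$\delta$ on $[0,1/2]$, and is constant near $0$. In Case I put
$\tilde\rho=\rho$ and $\delta=1$. In both cases let $Q_M$ be the law of
\[
b_\omega=b_0+\frac12\nabla\log\tilde\rho_\omega
+\frac{J\nabla(\pi_0\sigma_\omega)}{2\pi_0}.
\]
This drift is smooth, with $|b_\omega|\le CM/\delta$ and
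$|Db_\omega|\le C(M/\delta)^2$. By interpolation,
\begin{equation}\label{normbound}
\|b_\omega\|_{\alpha,\infty}\le T_M:=C(M/\delta)^{1+\alpha},
\end{equation}
with one constant for all $h\ge1/M$. The generator of $b_\omega$ has the form
of $\cL$, with $\tilde\rho$ in place of $\rho$. Both it and its adjoint have
bounded drift. Hence $b_\omega\in\X$, and
\begin{equation}\label{invariant}
\pi_{b_\omega}=\tilde\rho_\omega\pi_0\Big/\int\tilde\rho_\omega\,\dd\mu_0
\ \ge\ c\rho_\omega\pi_0.
\end{equation}

We now fix the remaining parameters. In Case I take $\ell=10$. The numbers
$\epsilon_M=(1+\psi(T_M))/M^d$ tend to zero, and we put
\[
n_M=\lceil M^d\epsilon_M^{1/2}\rceil,\qquad h^d=M^{-d}\epsilon_M^{-1/4}.
\]
In Case II choose, in this order, $q$, then $\beta$ and $\beta'$, then an
integer $K$, and then $\ell$, such that
\[
\gamma(1+\alpha)\Big(1+\frac3{q-2}\Big)<\beta<\beta'<d,\qquad
(K+1)\beta<K\beta',\qquad\frac{16\pi K}{\ell^2}\le\frac12.
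\]
Put $n_M=\lceil M^\beta\rceil$ and $h^d=M^{-\beta'}$. In both cases
\begin{equation}\label{scales}
Mh\to\infty,\qquad n_Mh^d\to0,\qquad 1+\psi(T_M)=o(n_M).
\end{equation}
In Case II we also have $n_M^{K+1}h^{dK}\to0$.

\subsection*{Transition densities}

In Case I call every point admissible. In Case II put $s(x)=r(\Psi(x))-1$,
and call $x$ admissible if $s(x)\ge M^{-2/(q-2)}$. The set $\{s=0\}$ acts as
a wall from both sides.

\begin{appxlem}\label{wall}
The diffusions generated by $\cL$ and $\cL^*$ stay in $\Omega$ and do not
explode. In Case II, when started at an admissible point, they reach
$\{|s|\le\delta\}$ by time $\Delta$ with probability at most $C/M$. The same
bound holds for the diffusion with drift $b_\omega$ started in $\{s<-1/2\}$.
\end{appxlem}

\begin{proof}
In Case I the drifts are bounded and $\Omega=\R^d$, so consider Case II. Let
$V$ be a smooth positive function of $s\ne0$ that equals $|s|^{2-q}$ for
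$|s|\le1/4$ and is constant for $|s|\ge1/2$. Stop the process on reaching
$\{|s|\le\delta'\}$, where $\delta'\in(0,1/4)$ is arbitrary for $\cL$ and
$\cL^*$, and $\delta'=\delta$ for $b_\omega$. Until then the drift is
bounded, and on $\{|s|<1/2\}$ it equals $b_0+\frac q2\nabla s/s$. On that set
$M/2\le|\nabla s|\le2M$ and $|D^2s|\le CM^2$. For $|s|\le1/4$ the generator
applied to $V$ is therefore at most
\[
-\frac{q-2}2|s|^{-q}|\nabla s|^2+CM^2|s|^{1-q}\le C'M^2.
\]
Elsewhere such a bound is immediate. By It\^o's formula, the process started
at $x$ is stopped by time $t$ with probability at most
$(\delta')^{q-2}(V(x)+CM^2t)$. Letting $\delta'\to0$ gives the first claim.
The others follow since $\delta^{q-2}=M^{-3}$, and $V\le CM^2$ at the
starting points in question.
\end{proof}

Let $\cP_t$ and $\cP_t^*$ be the semigroups of these two diffusions on
$\Omega$. Their generators are elliptic with smooth coefficients and are
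adjoint to each other. So they have smooth densities $k(t,x,y)$ and
$k(t,y,x)$ with respect to $\m$. The same duality holds after killing on exit
from an open subset.

We need the following published results. A connected Riemannian
$\mathbb Z^d$-cover $\mathcal N$ of a compact manifold satisfies volume
doubling and the Poincar\'e inequality at all scales \citep{csc,sc}. On such
a space, non-negative local weak solutions of
$w\,\partial_tu=\dv(w\mathcal A\nabla u)$ obey the scale-invariant parabolic
Harnack inequality, and bounded solutions obey the resulting H\"older
estimate. Here $\mathcal A$ is bounded and uniformly elliptic, but need not
be symmetric. The constants depend only on $\mathcal N$, on the bounds for
$\mathcal A$, and on $\sup w/\inf w$ over the ball in question; see
\citet[Section~4]{lsc}.

\begin{appxlem}\label{harnack}
For large $M$, for $M^{-3/2}/2\le t\le2\Delta$ and for $x,y\in\Omega$,
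\begin{align}
k(t,x,y)&\le Ct^{-d/2}/\max(\pi_0(x),\pi_0(y)),\label{upper}\\
k(t,x,y)&\ge ct^{-d/2}/\pi_0(y)\quad\text{if }|x-y|\le\sqrt t.\label{lower}
\end{align}
Moreover, $k(\Delta,x,y)-p_0(x,y)/\pi_0(y)\to0$ as $M\to\infty$, uniformly in
$\omega$ and in $x,y\in\Omega$ from any bounded set.
\end{appxlem}

\begin{proof}
\emph{Step 1: the Harnack inequality applies uniformly.}
Pass to the variable $z=\Psi(x)$ and multiply time by $M^2$. The equation
$\partial_tu=\cL u$ becomes
\[
w\rho\,\partial_tu=\dv(w\rho\mathcal A\nabla u),\qquad
w=\pi_0/\det G,\qquad\mathcal A=\tfrac12G(A/\rho)G^T.
\]
The matrix $\mathcal A$ is uniformly bounded and elliptic. The ratio
$\sup w/\inf w$ is uniformly bounded on sets of bounded diameter in the
variable $x$. In Case I we absorb $\rho$ into $w$ and take
$\mathcal N=\R^d$.

In Case II we remove the degeneracy by adding dimensions. Give
$\{\rho>0\}\times\mathbb S^q$ the metric $\dd z^2+\rho^{2/q}\dd v^2$, whose
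volume element is $\rho\,\dd z\,\dd v$. Let $\mathcal N$ be its completion.
Near $r=1$, in the coordinate $\upsilon=(r-1)v\in\R^{q+1}$, the metric is
\[
|\dd\upsilon|^2+(1+|\upsilon|)^2\dd\varphi^2+\dd z_3^2+\cdots+\dd z_d^2.
\]
Thus $\mathcal N$ is a connected $\mathbb Z^d$-cover of a compact manifold,
and its metric is uniformly equivalent to a smooth periodic one. Extend
$\mathcal A$ by the identity in the directions of $\mathbb S^q$. A solution
on $\Omega$ lifts to a solution of $w\partial_tu=\dv(w\mathcal A\nabla u)$ on
$\mathcal N\setminus\{\upsilon=0\}$. Cutting off at distance $\epsilon$ from
$\{\upsilon=0\}$ costs local Dirichlet energy $O(\epsilon^{q-1})$. So
Caccioppoli's inequality shows that bounded solutions are weak solutions
across this set.

The path distance in $\Omega$ is uniformly comparable to the Euclidean one,
because $\Psi(\Omega)$ is the complement of well separated round cylinders.
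In both cases, then, the Harnack and H\"older estimates hold for bounded
solutions on balls of bounded radius, uniformly in $M$ and $\omega$. The same
is true for $\cL^*$.

\emph{Step 2: the bounds.}
Apply the Harnack inequality to $\cP_t^*f$ and let $f\ge0$ approach a point
mass. For any fixed $a\ge1$ this gives $k(t,x,y)\le Ck(2t,x,y')$ when
$|y-y'|\le a\sqrt t$. Since $M\sqrt t\to\infty$, the ball $B(y,a\sqrt t)$ has
$\m$-measure comparable to $\pi_0(y)t^{d/2}$. Integrating over $y'$ gives
\eqref{upper} with $\pi_0(y)$. The same argument for $\cP_t$ gives it with
$\pi_0(x)$.

For \eqref{lower}, take a continuous $f$ with values in $[0,1]$, equal to one
on $B(y,a\sqrt t)$ and to zero off $B(y,2a\sqrt t)$, where $a$ is a large
constant. Continued by the value one for $u<0$, the function
$(u,x)\mapsto\cP_uf(x)$ is a solution on the smaller ball. Two applications
of the Harnack inequality give, for $|x-y|\le\sqrt t$,
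\[
c\le\cP_{t/2}f(x)\le\int_{B(y,2a\sqrt t)}k(t/2,x,y')\,\m(\dd y')
\le Ck(t,x,y)\pi_0(y)t^{d/2}.
\]

\emph{Step 3: the limit.}
Take any sequence $M\to\infty$ with arbitrary $\omega=\omega(M)$, and let
$f\in C_c^\infty(\R^d)$. The functions $k(\Delta,\cdot,\cdot)$ and
$(t,x)\mapsto\cP_tf(x)$, $t>0$, are locally bounded and locally H\"older,
uniformly along the sequence. The sets $\Omega$ become dense in $\R^d$.
Along a subsequence these functions therefore converge, locally uniformly on
their domains, to continuous functions $k_\infty$ on $\R^{2d}$ and
$u_\infty$ on $(0,\infty)\times\R^d$.

For $\lambda>0$ let $v=\int_0^\infty e^{-\lambda t}\cP_tf\,\dd t$. It is
bounded by $\|f\|_\infty/\lambda$, solves $\lambda v-\cL v=f$ in $\Omega$,
and converges locally uniformly to
$v_\infty=\int_0^\infty e^{-\lambda t}u_\infty\,\dd t$. Caccioppoli's
inequality, with the cut-offs of Step~1 in Case II, gives
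$\int_B|\nabla v|^2\dd\m\le C_B$ on every ball $B$. The same cut-offs show
that test functions need not vanish on $\partial\Omega$.

Given $\phi\in C_c^\infty(\R^d)$, we test the equation with
\[
\phi_M=\phi+M^{-1}\sum_j(\chi_j\circ\Psi)\,\partial_j\phi.
\]
Uniformly on $\Omega$ we have $\phi_M\to\phi$ and
$\nabla\phi_M=\sum_j(e_j+(\nabla\chi_j)\circ\Psi)\partial_j\phi+o(1)$. By
\eqref{flux} and the Piola identity, the field
$\tilde\Phi_j=(\det G)G^{-1}(\Phi_j\circ\Psi)$ is divergence-free. It also
satisfies $|\tilde\Phi_j-\Phi_j\circ\Psi|\le o(1)\rho_\omega$. Using the
energy bound for the error terms, we get
\begin{align*}
\int_\Omega(f-\lambda v)\phi_M\,\dd\m
&=\frac12\int_\Omega\pi_0\,\nabla v\cdot A_\omega^T\nabla\phi_M\,\dd x\\
&=\frac12\sum_j\int_\Omega\pi_0\,\partial_j\phi\,
\nabla v\cdot\tilde\Phi_j\,\dd x+o(1)\\
&=-\frac12\sum_j\int_\Omega v\,\tilde\Phi_j\cdot
\nabla(\pi_0\partial_j\phi)\,\dd x+o(1).
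\end{align*}
There is no boundary term, as $v$ is bounded and
$|\tilde\Phi_j|\le C\rho_\omega$. By \eqref{flux} and \eqref{average}, the
limit of this identity is
\[
\int(f-\lambda v_\infty)\phi\,\pi_0\,\dd x
=-\frac12\int v_\infty\dv(\pi_0\nabla\phi)\,\dd x.
\]
Thus $v_\infty$ is a bounded distributional solution of the resolvent
equation for $b_0$. By elliptic regularity and It\^o's formula it equals
$\int_0^\infty e^{-\lambda t}P_t^{b_0}f\,\dd t$. Uniqueness of Laplace
transforms gives $u_\infty(t,\cdot)=P_t^{b_0}f$. On the other hand,
\eqref{average} gives
$u_\infty(\Delta,x)=\int k_\infty(x,y)f(y)\pi_0(y)\dd y$. This can be
repeated for any $f$ along a further subsequence, so
$k_\infty(x,y)=p_0(x,y)/\pi_0(y)$. As the original sequence was arbitrary,
the convergence is uniform in $\omega$.
\end{proof}

\begin{appxlem}\label{kernel}
There are Borel functions $\mathcal E_M$, not depending on $\omega$, such
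that $0\le\mathcal E_M(x,y)\le C(1+|x-y|^2)$, $\mathcal E_M\to0$ pointwise,
and
\[
p_{b_\omega}(x,y)\ge\rho_\omega(y)\,p_0(x,y)\,e^{-\mathcal E_M(x,y)}
\]
for all admissible $x,y$ with $|x-y|\le\sqrt M$.
\end{appxlem}

\begin{proof}
In Case I put $k'=k$. In Case II let $k'$ be the $\m$-density of the
$\cL$-diffusion killed on leaving $\{s>\delta\}$. On that set $\cL$ is the
generator of $b_\omega$. So in both cases
\[
p_{b_\omega}(t,x,y)\ge k'(t,x,y)\rho_\omega(y)\pi_0(y).
\]
Splitting time in half gives
\begin{align*}
(k-k')(t,x,y)={}&\int(k-k')(t/2,x,z)\,k(t/2,z,y)\,\m(\dd z)\\
&+\int k'(t/2,x,z)\,(k-k')(t/2,z,y)\,\m(\dd z).
\end{align*}
The integrals over $z$ of the two differences are killing probabilities for
$\cL$ and $\cL^*$. By Lemma~\ref{wall} and \eqref{upper}, for admissible
$x,y$ and $M^{-3/2}\le t\le\Delta$,
\[
0\le(k-k')(t,x,y)\le CM^{-1}t^{-d/2}\big(1/\pi_0(x)+1/\pi_0(y)\big).
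\]
With Lemma~\ref{harnack} this has two consequences. First,
\begin{equation}\label{localratio}
p_{b_\omega}(x,y)\ge(1-o(1))\rho_\omega(y)p_0(x,y),
\end{equation}
uniformly in $\omega$ and in admissible $x,y$ from a bounded set. Second, for
large $M$ and $t$ in the above range,
\begin{equation}\label{diagonal}
p_{b_\omega}(t,x,y)\ge c\rho_\omega(y)t^{-d/2}
\quad\text{if $x,y$ are admissible and }|x-y|\le\sqrt t.
\end{equation}

Now let $x,y$ be admissible with $|x-y|\le\sqrt M$. Put
$N=\lceil1+4|x-y|^2/\Delta\rceil$ and $t=\Delta/N\ge c/M$. Divide the segment
from $x$ to $y$ into $N$ equal parts, each of length at most $\sqrt t/2$.
Place a ball of radius $\sqrt t/4$ around each interior division point. In
each ball the set $\{r\circ\Psi\ge4\}$ has volume at least $ct^{d/2}$. Its
points are admissible and have $\rho_\omega=1$. Restricting the
Chapman--Kolmogorov integral to these sets and using \eqref{diagonal} gives
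\[
p_{b_\omega}(x,y)\ge c^N\rho_\omega(y)t^{-d/2}
\ge\rho_\omega(y)\,p_0(x,y)\,e^{-C(1+|x-y|^2)},
\]
because $p_0$ is bounded. To define $\mathcal E_M$, use \eqref{localratio} on
a ball of $\R^{2d}$ whose radius tends to infinity slowly enough, and the
last bound outside it.
\end{proof}

\subsection*{Separation and marginal likelihood}

It remains to show that every $b_\omega$ is far from the truth, whereas the
mixture $Q_M$ fits $n_M$ observations almost as well as the truth does.

\begin{appxlem}\label{far}
We have $\liminf_{M\to\infty}\inf_\omega D(b_\omega)>0$.
\end{appxlem}

\begin{proof}
Write $b=b_\omega$. All limits below are uniform in $\omega$.

In Case I let $g=\rho_\omega-1$, which is uniformly bounded. By
\eqref{average}, $P_\Delta^{b_0}g\to0$ pointwise and boundedly. By
\eqref{average} and \eqref{invariant}, $\mu_b\le C\mu_0$ and
$\int g\,\dd\mu_b\to\langle\rho^2\rangle-1>0$. Invariance of $\mu_b$ gives
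\[
CD_1(b)\ge\int(P_\Delta^bg-P_\Delta^{b_0}g)\,\dd\mu_b
=\int g\,\dd\mu_b-\int P_\Delta^{b_0}g\,\dd\mu_b\to\langle\rho^2\rangle-1.
\]

In Case II start the process at a point $x$ with $r(\Psi(x))<1/2$. By
Lemma~\ref{wall}, with probability at least $1-C/M$ the path $\Psi(X_t)$
stays in one component of $\{r<1\}$ up to time $\Delta$. On that event the
first coordinate of $X$ moves by at most $C/M$. Hence
$|P_\Delta^bf(x)-f(x)|\le C/M$ for $f(x)=\tanh x_1$. By \eqref{average},
\[
D(b)\ge\int_{\{r\circ\Psi<1/2\}}|f-P_\Delta^{b_0}f|\,\dd\nu-\frac CM
\to\frac{\pi}{4\ell^2}\|f-P_\Delta^{b_0}f\|_{1,\nu}.
\]
The function $f-P_\Delta^{b_0}f$ is continuous. It is not identically zero,
since the chain is ergodic and $f$ is not constant. So the limit is positive.
\end{proof}

\begin{appxlem}\label{mixture}
For every $a>0$, $P_0\big(\int L_{n_M}\dd Q_M\ge e^{-an_M}\big)\to1$.
\end{appxlem}

\begin{proof}
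Write $n=n_M$, and let $H_\omega(x)$ be $\rho_\omega(x)$ if $x$ is admissible
and zero otherwise. The increments of the data have Gaussian tails, and
$n\le M^d$ for large $M$. So with probability tending to one all increments
are at most $\sqrt M$. On that event \eqref{invariant} and
Lemma~\ref{kernel} give
\begin{equation}\label{marginal}
\int L_n\dd Q_M\ge c\exp\Big(-\sum_{i=1}^n\mathcal E_M(Y_{i-1},Y_i)\Big)\,
\ex_\omega\prod_{i=0}^nH_\omega(Y_i).
\end{equation}
By stationarity and dominated convergence, the sum in the exponent has
expectation $o(n)$.

Join two indices if the corresponding observations are within $3h$ in the
maximum norm, and call the connected components clusters. The expectation
over $\omega$ factorises over the clusters. All multi-step transition
densities of the true chain are bounded by $\sup p_0$. Hence the number $Z$
of indices in clusters with more than one element satisfies
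$\ex_0Z\le Cn^2h^d=o(n)$.

A cluster with one element contributes $\ex_\omega H_\omega(x)$, which does
not depend on $x$. It equals $\langle\rho\rangle=1$ in Case I and tends to
one in Case II. So these clusters together contribute at least $e^{-o(n)}$.

In Case I the other clusters contribute at least $(\min\rho)^Z$. In Case II,
a cluster with more than $K$ elements contains $K+1$ observations at mutual
distance at most $3Kh$. By the Markov property, the probability that such
observations exist is at most $Cn^{K+1}h^{dK}\to0$. For a cluster with at
most $K$ elements, the $\omega$-probability that $r(\Psi(Y_i))<4$ for one of
its points is at most $16\pi K/\ell^2\le1/2$. Otherwise $H_\omega=1$ at all
of its points, so the cluster contributes at least $1/2$. Thus, with
probability tending to one, the clusters with more than one element together
contribute at least $2^{-Z}$.

In both cases the right-hand side of \eqref{marginal} is at least
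$\exp(-o_{P_0}(n))$, as required.
\end{proof}

\end{document}
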